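\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\SE}{\mathsf{SE(3)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sech}{\operatorname{sech}}

\title{Exact $C^k$ Dynamic Feedback Linearization at Controllable Singularities of Flatness, and at Hover for a Quadrotor UAV with Rate-Dependent Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\itshape
A differentially flat system is linearizable by dynamic feedback away from the singularities of its flat outputs, but the operating point of interest may be one of these singularities. This paper shows how to remove them in finite smoothness. Suppose that a smooth semialgebraic system has finitely many semialgebraic flat outputs whose domains cover a dense set near an equilibrium, and that its linearization there is controllable. Then, for every finite $k$, a time-invariant $C^k$ dynamic feedback linearizes the system exactly around that equilibrium. The same construction applies at a linearly controllable hover of a quadrotor with linear drag and a known force depending on attitude, angular velocity and control moment. This includes constant-coefficient blade flapping and the helicopter with small body forces. The feedback has high dimension and is not shown to be endogenous. In contrast, flapping combined with quadratic drag admits no exact $C^2$ linearization anywhere.
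\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$x,v\in\R^3$ & Position and velocity\\
$R\in\SO$, $\Omega\in\R^3$ & Attitude and body angular velocity\\
$b=Re_3$, $P=I-bb^T$ & Thrust axis and lateral projection\\
$f\in\R$, $M\in\R^3$ & Thrust and control moment\\
$m,J,g$ & Mass, inertia matrix and gravitational acceleration\\
$w=(\xi,u)$, $E$ & State and input of a general system, and their residual\\
$y$, $D$ & Free function of time, and total time derivative
\end{tabular}

\section{Introduction}

Agile flight of quadrotor unmanned aerial vehicles (UAVs) relies on an exact inversion of their dynamics. The attitude, thrust and moment of the ideal vehicle can be computed from finitely many derivatives of its position and heading~\cite{MK}. The model is therefore differentially flat, and a dynamic feedback turns it into chains of integrators~\cite{FLMR}.

Goodarzi, Lee and Lee~\cite{GLL} use this inversion in a geometric adaptive controller on $\SE$, and they allow the disturbance force to depend on the entire state. If that force depends on the angular velocity, then so does their computed attitude. Their moment law then contains a derivative of the moment being defined. This raises a question that comes before adaptation: even when the force is known, does the vehicle still admit an exact inversion by finitely many derivatives?

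Flatness is known to survive linear rotor drag~\cite{FFS} and, more generally, perturbations that respect the triangular structure of the model~\cite{YWM}. That structure is broken by blade flapping~\cite{MKC} and by the small body forces of a helicopter, which are commonly neglected in control design~\cite{KS}. For the planar aircraft, a shift of the output point restores flatness~\cite{MDP}. A recent survey reports no known flat output for the complete three-dimensional helicopter with freely assigned heading~\cite{Survey}.

The attitude controlled flight mode of~\cite{GLL} suggests another route. Once the attitude is prescribed, the translational equations with linear drag are linear, and they can be solved through the thrust if the thrust axis moves enough. This method is singular at hover, where most flights begin and end.

The other difficulty is thus a general one. Equilibria with uncontrollable linearization are known to be intrinsic singularities of flatness~\cite{KLO}. At controllable equilibria, dynamic feedback achieves linearization to second order~\cite{KK}, but exact linearization can fail~\cite{CLM}. To our knowledge, no earlier result derives exact linearizability at a controllable equilibrium of a multi-input system from flatness at generic points.

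The contributions are the following. (i) Such a result is proved for semialgebraic flat outputs, with feedback of any prescribed finite smoothness. (ii) Rotorcraft with linear drag and rate- or moment-dependent forces are linearized in this sense at a linearly controllable hover. (iii) For small forces, the construction extends over compact families of regular maneuvers. (iv) For the flapping model, quadratic drag is shown to prevent linearization at every order, and a smooth formula of the classical form is ruled out at hover under isotropic linear drag.

Differential right inverses and their use in Newton's method follow Gromov~\cite{Gromov}. Adding motion to escape a singular trajectory is the idea of Coron's return method~\cite{Coron} and of Sontag's nonsingular controls~\cite{Sontag}. Here the added motion is generated by the command itself, and the residual is then removed exactly in finitely many steps. The obstructions begin with the highest-derivative argument of Hilbert~\cite{Hilbert}, as developed in~\cite{Sluis,Rouchon,AP}.

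Section~\ref{sec:model} gives the model. Section~\ref{sec:general} states the general results, which are applied to the quadrotor in Section~\ref{sec:quad}. Examples follow in Section~\ref{sec:ex}, and the proofs are in the appendices.

\section{QUADROTOR DYNAMICS MODEL}\label{sec:model}

With the conventions of~\cite{GLL}, consider
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-mRC_1R^Tv+\Delta(R,\Omega,M),\label{eq:tr}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\tau(x,v,R,\Omega).\label{eq:rot}
\end{gather}
Here $g>0$, the drag matrix $C_1=\operatorname{diag}(d_1,d_2,d_3)$ is constant, and $\Delta,\tau$ are known smooth functions. If $\Delta$ depends on $M$, we assume that $\tau$ is independent of $(x,v)$.

Small body forces correspond to $\Delta=RKM$ for a constant matrix $K$. Flapping, or drag acting in a rotor plane offset from the center of mass, gives $\Delta=m\kappa\dot b$ when its coefficient is taken to be constant. Note that $\dot b=R(\Omega\times e_3)$. We also study this force together with quadratic drag:
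\begin{equation}
\dot v=ge_3-\frac fm b+\kappa\dot b-R(C_1+\|v\|C_2)R^Tv,\qquad C_2=\operatorname{diag}(c_1,c_2,c_3).\label{eq:flap}
\end{equation}

\section{LINEARIZATION AT A SINGULARITY}\label{sec:general}

\subsection{Formulas and Dynamic Feedback}

Consider a smooth system $\dot\xi=F(\xi,u,\epsilon)$ in Euclidean coordinates. The constant parameter $\epsilon$ may be absent. The \emph{residual} of a curve $w=(\xi,u)$ is $E=\dot\xi-F(w,\epsilon)$.

The \emph{jet} of a curve is the list of its derivatives at one instant, together with $\epsilon$. Jets carry the product topology, and every function of a jet depends on finitely many entries. As coordinates for the jet of $w$ we may use $(\xi,u,\dot u,\ldots)$ and $(E,\dot E,\ldots)$. A \emph{solution jet} is one for which the second list vanishes.

Let $y(t)$ be a free function with as many components as $u$. A \emph{formula} is a function of the jet of $y$. Its total derivative is given by $D=\sum_l y^{(l+1)}\cdot\partial/\partial y^{(l)}$ and is also denoted by a dot. We write $G[w]$ for a function $G$ evaluated on $w$ and its derivatives. A formula $w$ is \emph{exact} if $E[w]=0$. The system is \emph{flat} on an open set of solution jets if there are a smooth function $h$, the flat output, and a smooth exact formula $\Phi$ with $\Phi[h[w]]=w$ on that set.

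Suppose that an exact $C^k$ formula $w=(X,U)$ depends on $(y,\ldots,y^{(N)})$, and that $X$ is a submersion at some point. Complete $X$ to local coordinates by linear functions $\zeta$ of these variables. In those coordinates we obtain a $C^k$ dynamic feedback
\begin{equation}
\dot\zeta=\alpha(\xi,\zeta)+\beta\upsilon,\qquad u=\gamma(\xi,\zeta),\label{eq:fb}
\end{equation}
whose closed loop is exactly $y^{(N+1)}=\upsilon$.

We call the system \emph{$C^k$-linearizable at an equilibrium}, placed at $w=0$, if there is such a formula at the zero jet, with value zero there, whose linear part is a flat parameterization of the linearized system. The last condition makes the linearized map from $\upsilon$ to $u$ invertible. The definition does not require $y$ to be recoverable from $w$, or every nearby trajectory to be generated. It is therefore weaker than flatness at the equilibrium.

\subsection{Correctors}

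Where a system is flat, the map $w\mapsto\Phi[h[w]]$ turns approximate solutions into exact ones. We need only this property, with control of its singularities.

A \emph{corrector} near a compact set of solution jets consists of a smooth function $\delta(\xi,u,\ldots,u^{(d)},\epsilon)$ and a smooth map $\rho$. The Taylor series of $\delta$ in $(\xi,u,\ldots,u^{(d)})$ must be nonzero at each point of the compact set. The map $\rho$ depends on the arguments of $\delta$ and on $E,\ldots,E^{(d)}$. Near the compact set, it is defined where
\begin{equation}
\|(E,\ldots,E^{(d)})\|<c'|\delta|^{c}\label{eq:domain}
\end{equation}
for some $c,c'>0$, and it has the following properties:
\begin{itemize}
\item[(a)] $\rho[w]$ is a solution for every smooth curve $w$ in this domain;
\item[(b)] $\rho=w$ where $E=\cdots=E^{(d)}=0$;
\item[(c)] each partial derivative of $\rho$ is bounded by a constant times a power of $1/|\delta|$.
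\end{itemize}

Along a curve $w$, put $A=F_\xi$, $B_0=F_u$ and $B_{i+1}=AB_i-\dot B_i$. The \emph{rank condition}~\cite{SM} holds at a jet if the columns of the $B_i$ span the state space there. At an equilibrium this is controllability of the linearization.

\subsection{Removal of the Singularity}

\begin{prop}[Exact Formulas from Approximate Ones]\label{p:main}
Let $\bar w$ be a smooth formula near a compact set $\K$ of jets. Assume that
\begin{itemize}
\item[(i)] $E[\bar w]=0$ at the jets of constant functions in its domain;
\item[(ii)] $D^iE[\bar w]=0$ on $\K$ for all $i\ge0$;
\item[(iii)] the rank condition holds on the set $\K'$ of jets of $\bar w$ over $\K$, and there is a corrector near $\K'$.
\end{itemize}
Then, for every finite $k\ge1$, there is an exact $C^k$ formula near $\K$ of the form
\begin{equation}
w=\bar w+\sum_{i=0}^{i_*}g_iD^iE[\bar w]+z.\label{eq:form}
\end{equation}
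The matrices $g_i$ are smooth, and $z$ vanishes with its first derivatives wherever $E[\bar w],\ldots,D^{i_*}E[\bar w]$ all vanish.
\end{prop}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The function $\delta$ may vanish identically along the given trajectories. The proof adds small, fast oscillations so that its zeros have bounded order in time. It then makes the residual vanish to high order at those zeros, which cancels the poles of the corrector.

\begin{prop}[Linearization at a Controllable Equilibrium]\label{p:eq}
Consider an equilibrium with controllable linearization. The system is $C^k$-linearizable there for every finite $k\ge1$ under either of these assumptions:
\begin{itemize}
\item[(i)] there is a corrector near the equilibrium jet;
\item[(ii)] $F$ is semialgebraic, and the system is flat, with semialgebraic $h$ and $\Phi$, on each of finitely many open semialgebraic sets of solution jets whose union is dense near the equilibrium jet.
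\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{a:eq}.
\end{proof}

Controllability is necessary, so for the systems in (ii) it is the only condition at the equilibrium. The neighborhood and the dimension of \eqref{eq:fb} depend on $k$.

\section{LINEARIZATION OF THE QUADROTOR}\label{sec:quad}

\subsection{Hover}

\begin{prop}[Exact Linearization at Hover]\label{p:hover}
The system \eqref{eq:tr}--\eqref{eq:rot} is $C^k$-linearizable, for every finite $k\ge1$, at every equilibrium with controllable linearization.
\end{prop}
\begin{proof}
See Appendix~\ref{a:quad}.
\end{proof}

No smallness or symmetry of $\Delta$ is needed.

\subsection{Families of Maneuvers}

Replace $\Delta$ by $\epsilon\Delta$. Let $\bar w$ be the usual exact formula for $\epsilon=0$ in terms of the position and heading command $y=(x_d,\psi_d)$~\cite{MK,FFS}, with the moment obtained from \eqref{eq:rot}.

\begin{prop}[Exact Feedforward for Small Forces]\label{p:man}
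Suppose that $\Delta(R,0,0)=0$ and $\tau(x,0,R,0)=0$. Let $\K_0$ be a compact set of command jets at which $\bar w$ is smooth, its state part is a submersion, and its attitude satisfies $\operatorname{tr}R>-1$. For every finite $k\ge1$ there are $\epsilon_0>0$ and a formula, of class $C^k$ jointly in the command jet and $\epsilon$, that is exact near $\K_0$ for $|\epsilon|<\epsilon_0$. It equals $\bar w$ for $\epsilon=0$ and for constant commands, and its state part is a submersion on $\K_0$.
\end{prop}
\begin{proof}
See Appendix~\ref{a:quad}.
\end{proof}

One formula thus produces exactly feasible flights with $x=x_d+O(\epsilon)$ over the whole family, including departures from hover and returns to it.

\subsection{Obstructions}

Linear drag cannot in general be replaced by nonlinear drag in Proposition~\ref{p:hover}.

\begin{prop}[Flapping with Quadratic Drag]\label{p:no}
Consider \eqref{eq:flap} with $\kappa\ne0$ and $c_1,c_2>0$. No exact $C^2$ formula, of any order, has a state part that is a submersion at some point. In particular, this model is nowhere flat.
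\end{prop}
\begin{proof}
See Appendix~\ref{a:no}.
\end{proof}

In the classical formula, the highest derivative of $x_d$ occurring in $b$ has a nonzero coefficient at hover. Flapping rules out every smooth formula with this feature, whatever the choice of output.

\begin{prop}[Degeneracy at Hover]\label{p:deg}
Consider \eqref{eq:flap} with $\kappa\ne0$, $C_2=0$ and $d_1=d_2$. Take a smooth exact formula near a constant jet and one component $y_j$ of $y$. If $b$ is independent of $y_j^{(l)}$ for all $l>r$, then $\partial b/\partial y_j^{(r)}=0$ at that jet.
\end{prop}
\begin{proof}
See Appendix~\ref{a:deg}.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

\paragraph{Helicopter with small body forces.} Take $\Delta=RKM$, $C_1=0$ and $\tau=0$. At hover the matrix $A$ is nilpotent and $[A,\,B_0]$ is onto, so the linearization is controllable. Proposition~\ref{p:hover} applies for every coupling matrix $K$ and every inertia matrix.

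\paragraph{Quadrotor with flapping.} At the hover $R=I$, the lateral components of \eqref{eq:flap} linearize to
\[
\dot v_i+d_iv_i=\kappa\dot b_i-gb_i,\qquad i=1,2,
\]
where $b_i=e_i\cdot b$ and $\ddot b_i$ is freely assigned by the moment. The linearization is controllable exactly when $g+\kappa d_i\ne0$ for $i=1,2$. Assume this, let $\kappa\ne0$, and let $C_2$ be zero or positive definite. For each finite $k\ge2$, Propositions~\ref{p:hover} and~\ref{p:no} show that the vehicle is $C^k$-linearizable at hover if and only if $C_2=0$.

\paragraph{A complete maneuver.} Let $C_1=0$. Take a smooth command at constant altitude and zero heading that leaves hover, follows a Lissajous curve as in~\cite{GLL}, and returns to hover. Its jets form a compact set, and its tilt stays below $90^\circ$. Proposition~\ref{p:man} applies to either of the preceding forces.

\section{Conclusions}

For semialgebraic systems that are semialgebraically flat on a dense set, a linearly controllable equilibrium presents no further obstruction to exact dynamic linearization in finite smoothness. The same holds at hover for rotorcraft with linear drag and rate- or moment-dependent forces. These are existence results for known parameters, and the feedback constructed is far too large to be a practical design. Whether these vehicles are flat at hover, or linearizable there by $C^\infty$ feedback, is not decided here.

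\appendix

\section{Proof of Proposition~\ref{p:main}}\label{a:main}

Each estimate below holds on some neighborhood of $\K$. Its neighborhood and constant may depend on the estimate, and only finitely many estimates are needed for the final formula. We use the standard fact that a smooth function on an open set extends by zero to a $C^k$ function if its derivatives of orders $0,\ldots,k$ tend to zero at the boundary.

\subsection{The Linearized Equation}

The linearization of the residual along any curve is $E'z=\dot z_\xi-Az_\xi-B_0z_u$. For any vector function $\phi$,
\[
B_0\phi=E'(0,-\phi),\qquad B_{i+1}\phi=B_i\dot\phi-E'(B_i\phi,0).
\]
By induction, each map $\phi\mapsto B_i\phi$ is $E'$ composed with a differential operator. By the rank condition and compactness, some matrix $[B_0,\ldots,B_i]$ has a smooth right inverse near $\K'$. Hence there is a differential operator $\Gamma$, with coefficients smooth in the jet of $w$, such that $E'\Gamma=I$. Put $\Pi=I-\Gamma E'$. Then $E'\Pi=0$, and $\Pi z=z$ whenever $E'z=0$.

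Let $G$ be a smooth function of the jet of $w$, with linearization $G'$. For each coordinate vector $e$, the map $\phi\mapsto G'\Pi(\phi e)$ is a scalar differential operator. We call the coefficients of these operators the \emph{successors} of $G$.

Restrict all functions to solution jets, with $\epsilon$ fixed. Differentiation in one of the coordinates $(\xi,u,\dot u,\ldots)$ gives the jet of a variation $z$ with $E'z=0$, depending smoothly on the point. The corresponding partial derivative of $G$ is $G'z=G'\Pi z$, a smooth combination of successors. So if $G$ vanishes to order exactly $a\ge1$ at a point, some successor vanishes there to order at most $a-1$.

At each point of $\K'$ there is therefore a chain of successors that starts at $\delta$ and ends with a function that is nonzero at that point. By compactness, finitely many chains suffice. Increase $k$ so that $k>d$ and $\Gamma,\Pi$ have order at most $k$. Require also that their coefficients, the members of the chains, and the successors of those members depend only on $w,\ldots,w^{(k)}$.

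\subsection{Newton Iteration}

A Newton step replaces $w$ by $w+z$, where $z=-\Gamma E[w]$. The new residual is, up to sign, the quadratic Taylor remainder of $F$ in $z$.

Let $\mathcal I$ be the ideal of smooth formulas generated by the components of all $D^iE[\bar w]$. Its powers are invariant under $D$, so a Newton step takes a residual in $\mathcal I^p$ to one in $\mathcal I^{2p}$. Finitely many steps give a smooth $w_*$ with $w_*-\bar w\in\mathcal I$ and $E[w_*]\in\mathcal I^{3k}$. Choose $i_*$ to include all generators used in these two expressions, and set
\[
\eta=\|(E[\bar w],\ldots,D^{i_*}E[\bar w])\|.
\]
This function vanishes on $\K$ and stays fixed for the rest of the proof.

For $L\ge1$, let $S^p_L$ consist of the smooth formulas on $\{\eta>0\}$ whose partial derivatives of each order $i$ are $O(\eta^{p-Li})$. Exponents add under multiplication, $D$ maps $S^p_L$ into $S^{p-L}_L$, and $S^p_L\subset S^p_{L'}$ for $L\le L'$. Call $w$ a \emph{seed of level $L$} if
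\begin{itemize}
\item[(S1)] $w-w_*$ is a finite sum of terms, each in $S^{2kL_0}_{L_0}$ for some $1\le L_0\le L$;
\item[(S2)] $E[w]\in S^{3kL}_L$.
\end{itemize}
The formula $w_*$ is a seed of level one. By (S1), $w-w_*$ extends by zero to a $C^k$ function, and $w,\ldots,w^{(k)}$ belong to $S^0_L$. If $G$ is smooth in these variables and $z\in S^p_L$ with $p\ge2kL$, then (S1) and Taylor's formula give
\begin{equation}
G[w]\in S^0_L,\quad G[w+z]-G[w]\in S^{p-kL}_L,\quad G[w+z]-G[w]-G'z\in S^{2(p-kL)}_L.\label{eq:taylor}
\end{equation}

If the residual of a seed is in $S^p_L$ with $p\ge3kL$, its Newton correction is in $S^{p-kL}_L$. The next residual is in $S^{2(p-kL)}_L\subset S^{4p/3}_L$. Thus the Newton iterates $w_n$ are seeds of level $L$, and $E[w_n]\in S_L^{p_n}$ with $p_n\to\infty$.

\subsection{Oscillations Generated by the Command}

Say that a seed \emph{excites} $G$ on a set $X\subset\{\eta>0\}$ if there are $i_0,c_0$ such that, for all sufficiently large $n$,
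\begin{equation}
\max_{i\le i_0}|D^iG[w_n]|\ge\eta^{c_0}\quad\text{on $X$ near $\K$}.\label{eq:excite}
\end{equation}

By assumption (i), the locally Lipschitz function $\eta$ vanishes at constant jets. There are consequently $c>0$ and finitely many jet coordinates $s$ such that, at each point near $\K$, one of them satisfies $|\dot s|\ge c\eta$. The set $\{\eta>0\}$ is therefore covered by finitely many \emph{clock sets}
\[
\{|\dot s|\ge c\eta\}\cap\bigcup_{j\ge1}\{4^{-j}\le2^{\iota}\eta\le2\cdot4^{-j}\},\qquad\iota\in\{0,1\}.
\]
For each clock set, enlarge its shells slightly while keeping them disjoint, and put $\lambda=4^{-j}$ on the $j$th shell. Then $\lambda$ is locally constant and comparable to $\eta$. Using cutoffs in $\eta/\lambda$ and $\dot s/\eta$, choose $\chi\in S^0_1$ supported in these shells and equal to one near the clock set.

\begin{lem}\label{l:excite}
Let $G$ be a member of one of the chains, and let $X$ lie in a clock set. If a seed excites a successor of $G$ on $X$, then some seed excites $G$ on $X$. The new seed can retain any finite list of excitations of chain members by the first seed.
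\end{lem}

\begin{proof}
Let the first seed have level $L$. Put
\[
q=2k,\qquad h=2q+3,\qquad L'=L+1+8h,\qquad\mu=4h\ell,
\]
where the integer $\ell$ will be large. After choosing $\ell$, fix $n$ so large that $E[w_n]\in S^{2\mu}_L$ and the given excitation bounds hold. None of the exponents below depends on $n$.

Let $\mathcal A=\sum_{l\le q}a_lD^l$ be the operator $\phi\mapsto G'\Pi(\phi e)$ along $w_n$ that has the excited successor among its coefficients. Define
\[
\Lambda=\lambda^{-L'},\qquad\phi=\chi\lambda^\mu\sum_{\nu=1}^{q+1}\cos(\nu\Lambda s),\qquad z=\Pi(\phi e).
\]
Then $\phi\in S^\mu_{L'}$ and $z\in S^{\mu-kL'}_{L'}$. Since $E'z=0$, we have $E[w_n+z]\in S^{2\mu-2kL'}_{L'}$. For $\mu\ge3kL'$, the formula $w_n+z$ is a seed of level $L'$. Each of its Newton iterates $\tilde w$ differs from it by an element of $S^{2\mu-3kL'}_{L'}$.

For a chain member $H$, \eqref{eq:taylor} gives $D^i(H[\tilde w]-H[w_n])=O(\eta^{\mu-(2k+i)L'})$. The earlier excitations therefore persist when $\ell$ is large. Also,
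\begin{equation}
G[\tilde w]=G[w_n]+\mathcal A\phi+Q,\qquad Q\in S^{2\mu-4kL'}_{L'}.\label{eq:Q}
\end{equation}

Near $X$, put $\partial=\dot s^{-1}D$ and $T=\Lambda^{-1}\partial$, and write $\mathcal A=\sum_l\tilde a_l\partial^l$. The $\tilde a_l$ belong to $S^0_L$. Each $D^ia_l$ is a combination of the $\partial^{i'}\tilde a_{l'}$ with $i'\le i$, and the coefficients are bounded by powers of $1/\eta$. The assumed excitation thus gives
\begin{equation}
\max_{l\le q,\ i\le i_0}|\partial^i\tilde a_l|\ge\eta^{c_*}\quad\text{on }X,\label{eq:coef}
\end{equation}
with $i_0,c_*$ independent of $\ell$ and $n$.

With $\jmath=\sqrt{-1}$, equation \eqref{eq:Q} reads
\[
G[\tilde w]-Q=\sum_{|\nu|\le q+1}\gamma_\nu e^{\jmath\nu\Lambda s},\qquad
\gamma_0=G[w_n],\qquad\gamma_\nu=\frac{\lambda^\mu}{2}\sum_l\tilde a_l(\jmath\nu\Lambda)^l\quad(\nu\ne0).
\]
Inverting the Vandermonde matrix for $\nu=1,\ldots,q+1$ and using \eqref{eq:coef}, we obtain a constant $C>0$ with
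\begin{equation}
\max_{\nu,\ i\le i_0}|T^i\gamma_\nu|\ge C\eta^{\mu+c_*+i_0L'}.\label{eq:lower}
\end{equation}
On $X$, each application of $\partial$ lowers the exponent of $S_L^p$ by at most $L+1$, and that of $S_{L'}^p$ by at most $L'+1$. Hence $T^l\gamma_\nu=O(\eta^{8hl})$, which is $O(\eta^{2\mu})$ for $l\ge\ell$. Likewise, $T^iQ=O(\eta^{7\mu/4-4kL'})$ for $i<h\ell=\mu/4$. For these $i$, Leibniz's rule gives
\[
T^iG[\tilde w]=\sum_{|\nu|\le q+1}\ \sum_{l<\ell}\binom il(\jmath\nu)^{i-l}\,e^{\jmath\nu\Lambda s}T^l\gamma_\nu+O(\eta^{7\mu/4-4kL'}),
\]
where terms with $l>i$ are zero. The constant square matrix with entries $\binom il(\jmath\nu)^{i-l}$ is a confluent Vandermonde matrix, so it is invertible.

Choose $\ell>i_0$ so large that $\mu+c_*+i_0L'<7\mu/4-4kL'$. Then $\max_{i<h\ell}|T^iG[\tilde w]|$ has a lower bound of the form \eqref{eq:lower}. Finally, $T^i$ is a combination of $I,D,\ldots,D^i$ with bounded coefficients, because $L'\ge2$. This proves \eqref{eq:excite} for the new seed.
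\end{proof}

Cover $\{\eta>0\}$ near $\K$ by finitely many subsets of clock sets, on each of which the last member of one chain is bounded away from zero along $\bar w$. Every seed excites that member there. Apply Lemma~\ref{l:excite} backward along each chain, one set at a time. After finitely many applications, we have a seed that excites $\delta$ on all of $\{\eta>0\}$.

\subsection{Cancellation on the Singular Set}

Let $\delta_0=\delta$, and let $\delta_{i+1}$ be the derivative of $\delta_i$ along solutions. These functions involve no derivative of $\xi$, and they are polynomial in the derivatives of $u$ above order $d$. For any formula,
\begin{equation}
D\delta_i[w]=\delta_{i+1}[w]+(\partial_\xi\delta_i)[w]\,E[w].\label{eq:lie}
\end{equation}
Put $r_j=\|(\delta_0[w],\ldots,\delta_j[w])\|$ and $\sigma_j=\min\{\eta,r_j\}$, with $\sigma_j=0$ where $\eta=0$. For a sequence $w_n$, these quantities are evaluated along its $n$th member.

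Borrowing terms from~\cite{Col}, call a sequence of formulas on $\{\sigma_j>0\}$ \emph{moderate} if, for each $i$, there is $p$ such that its partial derivatives of order at most $i$ are $O(\sigma_j^{-p})$ for all large $n$. Call it \emph{negligible} if, for each $i$ and $p$, they are $O(\sigma_j^p)$ for all large $n$. Both classes are closed under $D$ and products, and a moderate sequence times a negligible one is negligible.

We prove the following statement by descending induction on $j$.

\medskip
\noindent$(P_j)$ \emph{There is a moderate sequence $w_n$, smooth on $\{\sigma_j>0\}$, whose residual is negligible and vanishes on $\{\sigma_j=0\}$. Each $w_n-w_*$ is $C^k$ and vanishes with its derivatives up to order $k$ on $\{\eta=0\}$. The input part of $w_n$ is smooth on $\{\eta>0\}$.}
\medskip

For the Newton iterates of the last seed, \eqref{eq:excite} and \eqref{eq:lie} give $\eta^{c_0+1}\le\sigma_{i_0}\le\eta$. Thus $(P_{i_0})$ holds.

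Assume $(P_j)$ with $j\ge1$, and fix an integer $N\ge2k$. Put $s=\delta_{j-1}[w_n]$. Where $\sigma_j>0$ and $r_{j-1}^2/r_j^2<3/4$, equation \eqref{eq:lie} gives $|\dot s|\ge\sigma_j/4$ for large $n$. So $1/\dot s$ is moderate there.

On this set, suppose that the current residual is $s^le_l$ with $e_l$ negligible, as it is for $l=0$. Add to the state the term $s^{l+1}\psi$, where
\[
\psi=-\frac{e_l}{(l+1)\dot s}.
\]
The new residual is $s^{l+1}(\dot\psi-\bar F_\xi\psi)$, where $\bar F_\xi$ is the average of $F_\xi$ over the segment between the two states. The factor in parentheses is negligible. After $N$ steps, the residual is $s^Ne_N$ with $e_N$ negligible.

Multiply the total correction by a smooth function of $r_{j-1}^2/r_j^2$ that equals one below $1/4$ and zero above $1/2$. Call the corrected formula $\tilde w$. Both $\tilde w-w_n$ and $E[\tilde w]$ are negligible with respect to $\sigma_j$.

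The correction is $s$ times a negligible sequence and changes only the state. Each $\delta_i$ therefore changes by $s$ times a negligible sequence. Since $|s|\le r_{j-1}$, the old and new values of $\sigma_{j-1}$ agree within a factor of two for large $n$.

There are now two cases. Where $\sigma_{j-1}\ge\sigma_j/2$, the residual is already negligible with respect to $\sigma_{j-1}$. Where $\sigma_{j-1}<\sigma_j/2$, we have $|s|\le r_{j-1}=\sigma_{j-1}<r_j/2$. The cutoff then equals one nearby, so $E[\tilde w]=s^Ne_N$. In both cases, for large $n$, the derivatives of $E[\tilde w]$ of order at most $N/2$ are $O(\sigma_{j-1}^{N/2})$.

Choose such an $n=n(N)\ge N$, large enough also that the derivatives of the correction up to order $N$ are $O(\sigma_j^N)$. The correction extends by zero to a $C^k$ function. The residual remains zero on $\{\sigma_j=0\}$, and it vanishes on the rest of $\{\sigma_{j-1}=0\}$ because $s=0$ there. The resulting sequence, indexed by $N$, is moderate and satisfies $(P_{j-1})$.

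\subsection{The Exact Formula}

Take a sequence satisfying $(P_0)$. Since $\sigma_0\le|\delta[w_n]|$, inequality \eqref{eq:domain} holds on $\{\sigma_0>0\}$ for large $n$. By (b), (c) and integration in the residual coordinates, $\rho[w_n]-w_n$ is a combination of $E[w_n],\ldots,D^dE[w_n]$ with moderate coefficients. It is therefore negligible.

Fix one large $n$, extend this difference by zero to a $C^k$ function, and add it to $w_n$. The result is exact on $\{\sigma_0>0\}$ by (a). It is exact on $\{\sigma_0=0\}$ because there $E[w_n]=0$ and the added term vanishes with its first derivatives. It has the form \eqref{eq:form}. \qed

\section{Proof of Proposition~\ref{p:eq}}\label{a:eq}

Assume (i). The Brunovsk\'y form gives a flat parameterization $\sum_lW_ly^{(l)}$ of the linearized system, with surjective state part. Since $[A,\,B_0]$ is onto, the equilibria form a manifold with tangent space $\ker[A,\,B_0]$, which contains the range of $W_0$. Choose a smooth map $w_e(y)=W_0y+O(\|y\|^2)$ into this manifold, and put
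\[
\bar w=w_e(y)+\sum_{l\ge1}W_ly^{(l)}.
\]
Its residual vanishes at constant jets, and every $D^iE[\bar w]$ vanishes to second order at the zero jet. Apply Proposition~\ref{p:main} with $\K=\{0\}$. By \eqref{eq:form}, the exact formula has the same value and linear part as $\bar w$ at zero.

It remains to show that (ii) implies (i). We use this form of the \L ojasiewicz inequality~\cite{BCR}: if $\delta$ is a polynomial, $Y$ is a compact semialgebraic set, and $G$ is continuous and semialgebraic on $Y\cap\{\delta\ne0\}$, then $|\delta|^cG$ is bounded there for some $c$.

Choose $d$ large enough to describe all the given sets and maps $\Phi\circ h$. Removing from each set the closures of the preceding ones makes the sets disjoint and keeps their union dense. In a small closed ball of solution coordinates, the complement of this union is semialgebraic with empty interior. It therefore lies in the zero set of a nonzero polynomial $\delta$.

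Over each set, define $\rho[w]=\Phi[h[w]]$. Together these maps give a smooth semialgebraic map on an open semialgebraic neighborhood of those solution jets, and it satisfies (a) and (b). Apply the inequality to the reciprocal distance to the complement of this neighborhood. It shows that the neighborhood contains the part of a compact set $\{\|(E,\ldots,E^{(d)})\|\le c'|\delta|^c\}$ over the ball where $\delta\ne0$. Applying it on that compact set to each partial derivative of $\rho$ gives (c). \qed

\section{Proofs of Propositions~\ref{p:hover} and~\ref{p:man}}\label{a:quad}

\subsection{A Corrector from the Attitude Mode}

Work in a chart of $\SO$. Given any curve $w$, keep $R$ and replace $\Omega$ by $(R^T\dot R)^\vee$. If $\Delta$ depends on $M$, replace $M$ by its value from \eqref{eq:rot}, which then depends only on the attitude curve.

Equation \eqref{eq:tr} is now an inhomogeneous linear system with state $(x,v)$ and input $-f/m$. Its matrices are
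\[
A=\begin{bmatrix}0&I\\0&-RC_1R^T\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\b\end{bmatrix}.
\]
Let $\tilde\delta=\det[B_0,\ldots,B_5]$. The construction in Appendix~\ref{a:main} gives a differential right inverse for this subsystem, with coefficients that are smooth functions divided by powers of $\tilde\delta$. Since the subsystem is linear, one Newton step solves it exactly. Finally, take $M$ from \eqref{eq:rot}. This defines a map $\rho$ satisfying (a) and (b) for large $d$.

Let $\delta$ be the restriction of $\tilde\delta$ to solution jets. Near a compact set, $|\tilde\delta-\delta|\le C\|(E,\ldots,E^{(d)})\|$. Hence (c) holds on \eqref{eq:domain} with $c=1$ and small $c'$.

To see that $\tilde\delta$ is not identically zero, replace $R(t)$ by $R(\Lambda t)$. The leading coefficient in $\Lambda$ is, up to sign,
\[
\det\left[\begin{pmatrix}ib^{(i-1)}\\b^{(i)}\end{pmatrix}\right]_{i=0,\ldots,5}.
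\]
This is the Wronskian of the six components of $tb$ and $b$. For $b=(\cos t,\sin t,1)/\sqrt2$, these form a fundamental system for $(D^3+D)^2$, so their Wronskian is nonzero.

Thus $\tilde\delta$ is a nonzero analytic function on the connected manifold of attitude jets, and its Taylor series is nowhere zero. The map from solution jets to attitude jets is a submersion, because \eqref{eq:rot} is fully actuated. The Taylor series of $\delta$ is therefore nowhere zero as well. Proposition~\ref{p:hover} now follows from Proposition~\ref{p:eq}(i).

\subsection{Small Forces}

Use the Cayley chart on $\{\operatorname{tr}R>-1\}$, and take $\K=\K_0\times\{\epsilon=0\}$. The residual of $\bar w$ vanishes for $\epsilon=0$. It also vanishes for constant commands, where $v=\Omega=M=0$. This gives (i) and (ii) of Proposition~\ref{p:main}. The corrector above is smooth in $\epsilon$.

For the rank condition, write $\bar w=(X,U)$ and differentiate $DX=F(X,U,0)$ with respect to $y^{(l)}$. With subscripts denoting these partial derivatives,
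\[
X_{l-1}=AX_l-DX_l+B_0U_l,\qquad l\ge1.
\]
Since $X_l=0$ for large $l$, descending induction expresses every $X_l$ as a smooth combination of the $B_i$. As $X$ is a submersion, the $B_i$ span the state space.

Proposition~\ref{p:main} now gives an exact formula on a neighborhood of $\K$, which contains a product neighborhood by compactness. By \eqref{eq:form}, it equals $\bar w$ for $\epsilon=0$ and at constant jets. The submersion property persists for small $\epsilon$. \qed

\section{Proof of Proposition~\ref{p:no}}\label{a:no}

\subsection{Elimination of Thrust and Heading}

Put $V=\|v\|$, $\nu=Pv$ and $Z=P(\dot v-ge_3)-\kappa\dot b$. For $i=1,2$, equation \eqref{eq:flap} makes $Z+(d_i+c_iV)\nu$ orthogonal to both $Re_i$ and $b$. Therefore
\begin{equation}
\big(Z+(d_1+c_1V)\nu\big)\cdot\big(Z+(d_2+c_2V)\nu\big)=0.\label{eq:thales}
\end{equation}

\begin{lem}\label{l:mero}
Suppose that \eqref{eq:thales} holds on an interval of $\lambda$, where $v=v_0+\lambda v_1$ and $v_0\times v_1\ne0$. If $Z$ and $\nu$ extend to meromorphic functions on $\mathbb C$ that are real and finite on $\R$, then $\nu\equiv0$.
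\end{lem}
\begin{proof}
Write \eqref{eq:thales} as $H_0+VH_1=0$, where $H_1$ is meromorphic and
\[
H_0=(Z+d_1\nu)\cdot(Z+d_2\nu)+c_1c_2V^2\,\nu\cdot\nu.
\]
The polynomial $V^2$ has simple zeros, so it is not the square of a meromorphic function. Hence $H_0=H_1=0$. On the real line, $H_0\ge(c_1c_2V^2-(d_1-d_2)^2/4)\|\nu\|^2$. Thus $\nu$ vanishes for large real $\lambda$, and so identically.
\end{proof}

\subsection{The Highest Derivatives}

Suppose that a formula as in the proposition exists. On some box we have $\nu\ne0$, and $(x,b)$ depends on some component of the free function. Denote that component by $y$. Let $y^{(r)}$ be its highest derivative occurring in $(x,b)$, and let a prime denote $\partial/\partial y^{(r)}$.

The coefficient of $(y^{(r+2)})^2$ in \eqref{eq:thales} is $\|Px'\|^2$, so $x'$ is parallel to $b$. Now vary $y^{(r+1)}$ alone. Then $b$ and $\nu$ are constant, $Z$ is polynomial, and $v$ moves in the direction $x'$. If $x'\ne0$, Lemma~\ref{l:mero} contradicts $\nu\ne0$.

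Hence $x'=0$, and we may restrict to a box where $b'\ne0$. The coefficient of $(y^{(r+1)})^2$ in \eqref{eq:thales} gives
\begin{equation}
\kappa b'=Pv'\ne0.\label{eq:tractrix}
\end{equation}
Since $x'=0$, the velocity is affine in $y^{(r)}$. Put $a=v'/\|v'\|$ and $v=\lambda a+p$ with $p\perp a$. Then $\lambda$ is affine in $y^{(r)}$ with nonzero slope, and \eqref{eq:tractrix} is the tractrix equation $\kappa\,db/d\lambda=Pa$. Its solution is
\[
b=a\tanh\chi+e\sech\chi,\qquad\chi=(\lambda-\ell)/\kappa,
\]
with a unit vector $e\perp a$. The formulas $a,p,e,\ell$ are $C^1$ and are independent of $y^{(l)}$ for $l\ge r$. On substituting into $Z$, the terms in $\dot\lambda$ cancel:
\begin{equation}
Z=P(\lambda\dot a+h)-\kappa(\dot a\tanh\chi+\dot e\sech\chi),\qquad h=\dot p+\dot\ell a-ge_3.\label{eq:Z}
\end{equation}
When $y^{(r)}$ alone varies, $\dot a,\dot e,h$ are affine in $\lambda$. So $Z$ and $\nu$ are meromorphic in $\lambda$, and Lemma~\ref{l:mero} forces $p=0$.

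Thus \eqref{eq:thales} holds with $V=\pm\lambda$ on an interval. By analyticity it holds with that fixed sign for all real $\lambda$. It implies $\|Z\|\le C(1+|\lambda|)\|\nu\|$, where $\|\nu\|=|\lambda|\sech\chi$. Hence $Z$ tends to zero at both ends of the real line.

As $\chi\to\pm\infty$, equation \eqref{eq:Z} shows that $Z$ differs from the polynomial $(I-aa^T)(\lambda\dot a+h)\mp\kappa\dot a$ by a term tending to zero. Both polynomials must vanish, so $\dot a=0$ and $h$ is parallel to $a$. Then \eqref{eq:Z} gives $Z=O(\|\nu\|)$ for large $\lambda$. Dividing \eqref{eq:thales} by $\lambda^2\|\nu\|^2$ and letting $\lambda\to\infty$ yields $c_1c_2=0$, a contradiction. \qed

\section{Proof of Proposition~\ref{p:deg}}\label{a:deg}

Write $y=y_j$ and $d=d_1=d_2$, and keep the prime notation. The lateral equation is
\begin{equation}
P(\ddot x+d\dot x-ge_3)=\kappa\dot b.\label{eq:lat}
\end{equation}
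Suppose that $b'\ne0$ at the constant jet. We first replace $x$ by a solution $\tilde x$ of \eqref{eq:lat} that is independent of $y^{(l)}$ for $l\ge r$.

\subsection{Reduction of the Order}

Let $n_0$ be the value of $b'/\|b'\|$ at that jet. Let $q$ collect all jet coordinates other than $y^{(r)},y^{(r+1)},\ldots$. For $n$ near $n_0$ in the plane $n\cdot n_0=1$, solve $n\cdot b=0$ as $y^{(r)}=Y(q,n)$. Introduce variables $\omega\perp n_0$ and $\mu\in\R$, and the derivation
\[
\mathcal D=\mathcal X+\omega\cdot\partial_n+(d-2\mu)\,\omega\cdot\partial_\omega+(d\mu-\mu^2)\partial_\mu.
\]
Here $\mathcal X$ is the total derivative in $q$, with $y^{(r)}$ replaced by $Y$.

The substitution $y^{(r+l)}=\mathcal D^lY$ turns $D$ into $\mathcal D$. It is polynomial in $(\omega,\mu)$ and independent of $\mu$ at $\omega=0$. At the base values of $(q,n)$ with $\omega=0$, it returns the constant jet. After this substitution, the Taylor coefficients in $\omega$ of any smooth formula are therefore polynomials in $\mu$.

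Put $Q=n\cdot\dot x-((\mu-d)n+\omega)\cdot x$. Direct differentiation, followed by \eqref{eq:lat} and $n\cdot b=0$, gives
\begin{equation}
(\mathcal D+\mu)Q=n\cdot(\ddot x+d\dot x)=g\,n\cdot e_3-\kappa\,\omega\cdot b.\label{eq:cons}
\end{equation}
The first equality holds for any formula $x$. Let $Q_i$ be the Taylor term of degree $i$ in $\omega$, and put
\[
T_i=\mathcal X+\mu+i(d-2\mu)+(d\mu-\mu^2)\partial_\mu.
\]
Then
\[
T_0Q_0=g\,n\cdot e_3,\qquad T_1Q_1+\omega\cdot\partial_nQ_0=-\kappa\,\omega\cdot b,\qquad T_2Q_2+\omega\cdot\partial_nQ_1=0.
\]
For $i\ge1$, the operator $T_i$ raises the degree $l$ of a nonzero polynomial in $\mu$ by exactly one, because $1-2i-l\ne0$. We have $Q_0=\gamma-\mu\beta$, with $\gamma,\beta$ functions of $(q,n)$. The second equation therefore gives $Q_1=-\omega\cdot\partial_n\beta$. The third gives $Q_2=0$ and $(\omega\cdot\partial_n)^2\beta=0$.

It follows that $\beta=n\cdot\tilde x(q)$ for a smooth $\tilde x$. The coefficient of $\mu$ in the first equation gives $\gamma=(\mathcal X+d)\beta$. So $Q_0+Q_1$ is the expression $Q$ formed with $\tilde x$, and it satisfies \eqref{eq:cons} exactly. Thus, after the substitution,
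\[
n\cdot(D^2\tilde x+d\,D\tilde x-ge_3-\kappa\dot b)=0.
\]
For fixed $(q,y^{(r)})$, the admissible vectors $n$ span $b^\perp$. For each of them, varying $\omega$ gives every value of $y^{(r+1)}$, since $\omega\cdot\partial_nY=-\omega\cdot b/(n\cdot b')$. Hence $(\tilde x,b)$ satisfies \eqref{eq:lat}.

\subsection{The Contradiction}

Take $v=D\tilde x$. The coefficient of $y^{(r+1)}$ in \eqref{eq:lat}, applied to $(\tilde x,b)$, gives \eqref{eq:tractrix}. So \eqref{eq:Z} applies, with $Z=-dPv$. Put $H=\lambda\dot a+h+dv$, which is polynomial in $\lambda$. Then
\[
PH=\kappa(\dot a\tanh\chi+\dot e\sech\chi),
\]
and this identity extends to all real $\lambda$. The two limits $\chi\to\pm\infty$ show as before that $\dot a=0$ and $H$ is parallel to $a$. Since $a\cdot\dot e=-\dot a\cdot e=0$, taking the inner product with $a$ gives $H=0$. Therefore
\[
D(p+\ell a+d\tilde x)=ge_3.
\]
Every total derivative vanishes at a constant jet, which contradicts $g>0$. \qed

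\end{document}
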